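# Spectrum Estimation from Unlabeled Data: Optimal Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum estimation asks for the eigenvalues of a population covariance or kernel operator, given $n$ unlabeled examples. In dimension $d$, the empirical eigenvalues need $n$ of order $d$. Fewer examples were known to suffice for discrete data and for linear images of independent coordinates. Using the tail-sum form of local Rademacher complexity, we show that neither structure is needed. Over all distributions on the unit ball, the minimax $\ell_1$ error of the spectrum has order $\sqrt{d/(n\log n)}$ when $n^{1/3+\delta}\le d\lesssim n\log n$. Over all distributions on the unit sphere, the minimax error of the von Neumann entropy has order $d/(n\log d)+(\log d)/\sqrt n$ when $n\gtrsim d/\log d$. We also estimate the trace norm of an $N\times N$ matrix with bounded entries to within $\varepsilon N^{3/2}$ from $\mathcal O(N^2/(\varepsilon^2\log N))$ entries, answering the question of whether $o(N^2)$ queries suffice. All the estimators come from one Chebyshev recurrence that consumes a fresh example at every step.

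## 1. Introduction

Spectrum estimation is the task of recovering the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma=\mathbb E[xx^T]$ from independent copies of $x$. These eigenvalues determine the reconstruction error of principal component analysis, the complexity of kernel classes [2, 3], kernel entropies [12] and diversity scores [13].

The standard algorithm reports the eigenvalues of the empirical covariance. That operator has rank at most $n$, so the algorithm fails on $\Sigma=I/d$ unless $n$ is of order $d$. Better algorithms exist for two models. If $x$ is a random standard basis vector, the spectrum is a sorted probability vector, and about $d/\log d$ examples are necessary and sufficient [5–8]. If $x$ is a linear image of independent coordinates and the spectrum is suitably bounded, $o(d)$ examples suffice [9].

Kernel features generally fit neither model. To our knowledge, it has been open whether $o(d)$ examples suffice for every bounded distribution, and the minimax rate has been unknown. A related gap appears in matrix algorithms. Bhattacharjee et al. [15] note that approximating the trace norm of a bounded $N\times N$ matrix at the scale $N^{3/2}$ requires $\Omega(N)$ entries, and that no algorithm reading $o(N^2)$ entries was known.

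We approach both questions through the quantity on which Li, Liu and Wang [1] base semi-supervised vector-valued learning. They cut a spectrum at an index $\theta$, charge a radius $r$ for each eigenvalue in the head, and charge the tail by its sum:

$$\Phi(r)=\min_{\theta\ge0}\Big(\theta r+\sum_{j>\theta}\lambda_j\Big)=\sum_j\min(\lambda_j,r).\tag{1}$$

This quantity involves neither labels nor dimensions, and they also use the tail sum as a regularizer. Here, (1) bounds the variance of our statistics, bounds the bias of our spectrum estimator, and serves as its regularizer.

**Theoretical contributions.** We construct unbiased estimates of the Chebyshev moments of $\Sigma$. After normalization, their standard deviation is at most the local Rademacher bound $\sqrt{\Phi(r)/n}$ times an explicit factor. That factor remains a small power of $n$ down to the radius $r\asymp1/(n\log n)$. From this we obtain minimax rates for the spectrum and the entropy, and an $o(N^2)$-query algorithm for the trace norm. We also estimate $\sum_{j>\theta}\lambda_j$ to any fixed accuracy from $\mathcal O(\theta/\log\theta)$ examples, even in infinite dimension.

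**Algorithmic contributions.** The moments are computed by a three-term recurrence that needs only kernel evaluations and never estimates an eigenvector. The entropy and trace-norm estimators are explicit weighted sums of these moments.

Section 2 reviews earlier work and Section 3 fixes the setting. The bounds are stated in Section 4 and compared with known ones in Section 5. Section 6 gives the estimators, Section 7 concludes, and the Appendix contains the proofs.

## 2. Related Work

### 2.1. Statistical Properties of Discrete Distributions

Valiant and Valiant [5] found the $d/\log d$ threshold for entropy and related properties. The minimax rate for entropy is due to Wu and Yang [6] and Jiao et al. [7], and the rate for the sorted distribution to Han, Jiao and Weissman [8]. These methods separate frequent symbols from rare ones and use polynomial approximation or moment matching. The separation is harmless because the eigenvectors are known. For a general covariance, an estimated projection need not commute with $\Sigma$, so projecting changes the spectrum. The same obstacle arises for quantum states [17], where the observation model is different.

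### 2.2. Statistical Properties of Covariance and Kernel Spectra

El Karoui [10] inverts the Marchenko–Pastur equation, and Kong and Valiant [9] estimate moments from cycles in the Gram matrix. Both assume independent coordinates up to a linear map. Koltchinskii [11] studies smooth trace functionals of Gaussian covariances. For general kernel features, Bach [12] and Ospanov and Farnia [14] analyze estimators based on the empirical eigenvalues. In the entry-query model, [15] estimates each eigenvalue to within $\varepsilon N$, and [16] gives lower bounds for Schatten norms.

### 2.3. Ideas Taken from Earlier Work

The functional (1) goes back to Mendelson [2] and Bartlett, Bousquet and Mendelson [3]. Its algorithmic use appears in [4] and [1]. We take this viewpoint from [1], but use none of its excess risk bounds.

Recovering a spectrum from damped Chebyshev moments is the kernel polynomial method [18]. Inexact matrix products in that method are studied in [19], and the $1/k^2$-weighted moment fit comes from [20]. Chebyshev recurrences driven by random matrices were analyzed in [21] for the leading eigenvector. Our fourth-moment assumption, and the propagation of covariances in the semidefinite order, come from least-squares stochastic gradient descent [22]. The new step is the localized variance bound for the trace in Theorem 1.

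## 3. Problem Setting and Preliminaries

We observe $n\ge2$ independent copies $A_1,\dots,A_n$ of a random positive semidefinite operator $A$ on a separable real Hilbert space, with $\mathbb E\operatorname{tr}A<\infty$. The target is the nonincreasing sequence $\lambda=(\lambda_j)$ of eigenvalues of $\Sigma=\mathbb EA$, padded with zeros.

### 3.1. The Spectrum Estimation Framework

**Assumption 1.** $\mathbb E[(\operatorname{tr}A)A]\preceq\Sigma$.

This holds whenever $\operatorname{tr}A\le1$ almost surely. The framework covers the following cases.

**1) Kernel and linear features.** $A=\phi(x)\phi(x)^T$ with $\kappa(x,x)=\|\phi(x)\|^2\le1$.

**2) Vector-valued features.** $A=\sum_{l=1}^K\phi_l(x)\phi_l(x)^T$ with $\sum_l\|\phi_l(x)\|^2\le1$, for any number $K$ of outputs.

**3) Graph Laplacians.** $A=\frac12(e_a-e_b)(e_a-e_b)^T$ for a random edge $\{a,b\}$.

**4) Gaussian vectors.** $A=xx^T$ with $x$ centered Gaussian, scaled so that $\operatorname{tr}\Sigma\le1/3$.

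Taking traces in Assumption 1 gives $\mathbb E(\operatorname{tr}A)^2\le\mathbb E\operatorname{tr}A$. With Jensen's inequality and $A^2\preceq(\operatorname{tr}A)A$, this yields

$$\operatorname{tr}\Sigma\le1,\qquad \mathbb EA^2\preceq\Sigma.\tag{2}$$

### 3.2. Notations and Definitions

The letter $C$ denotes absolute constants, $\operatorname{sd}$ denotes standard deviation, and $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$. Let $\mathcal S$ be the set of nonincreasing nonnegative sequences with sum at most one. We write $\Phi_\mu$ for (1) evaluated at $\mu\in\mathcal S$. The function $\Phi(s)$ is nondecreasing and $\Phi(s)/s$ is nonincreasing. If $\Sigma$ has rank at most $d$, then $\Phi(s)\le\min(1,ds)$.

The method has one parameter $L\in(0,n]$. Set

$$\eta=\frac Ln,\qquad r_k=\frac1{k^2\eta},\qquad r=r_n=\frac1{nL},\qquad \omega(t)=\arccos\Big(1-\frac{\eta t}2\Big).$$

**Definition 1 (Chebyshev moments).** For $\mu\in\mathcal S$ and $k\ge1$, let
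$$G_k(\mu)=\sum_j\big(1-\cos k\omega(\mu_j)\big),\qquad G_k=G_k(\lambda).$$
The series converges because $1-\cos k\omega(t)\le k^2\eta t/2$.

**Definition 2 (Moment estimates).** For a block of examples $A_1,\dots,A_k$, define

$$U_0=I,\qquad U_1=I-\tfrac\eta2A_1,\qquad U_i=(2I-\eta A_i)U_{i-1}-U_{i-2}\quad(2\le i\le k).\tag{3}$$

For $k\le n$, let $\widehat G_k$ be the average of $\operatorname{tr}(I-U_k)$ over $\lfloor n/k\rfloor$ disjoint blocks of length $k$. The same sample is reused for different $k$.

Our lower bounds are inherited from the discrete case.

**Proposition 1 (Theorem 1 of [8] and Theorem 1 of [6]).** *There is an absolute constant $c_0$ such that the following holds for $d\ge2$ and $n\ge c_0d/\log d$. Given $n$ draws from an unknown distribution on $d$ symbols:*

*(a) every estimator of the sorted probability vector has worst-case expected $\ell_1$ error $\Omega\big(\sqrt{d/(n\log n)}\big)$;*

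*(b) every estimator of the Shannon entropy has worst-case root mean square error $\Omega\big(d/(n\log d)+(\log d)/\sqrt n\big)$.*

## 4. Theoretical Analysis

We first bound the fluctuations of the moment estimates. We then apply this bound to the whole spectrum, to two spectral sums, and to the local Rademacher complexity itself. Assumption 1 is in force throughout, and the estimators are written out in Section 6.

### 4.1. General Bound by Local Rademacher Complexity

**Theorem 1 (Localized moment bound).** *For $1\le k\le n$, we have $\mathbb E\widehat G_k=G_k$ and*

$$\operatorname{sd}(r_k\widehat G_k)\le2e^{k\eta}\sqrt{\frac{\Phi(r_k)}n}.\tag{4}$$

*If $\operatorname{tr}A=1$ almost surely and $k^2\eta\le1$, then also*

$$\operatorname{sd}(r_k\widehat G_k)\le\frac{3k^2\eta}{\sqrt n}.\tag{5}$$

**Remark 1.** The moment of order $n$ resolves eigenvalues of size $1/(nL)$, and the price in (4) is $e^L$. Taking $L$ to be a small multiple of $\log n$ gains a logarithm in resolution and loses a small power of $n$ in standard deviation. This is affordable because, in high dimension, the standard deviation is polynomially smaller than the bias. Large eigenvalues cause no difficulty, since each contributes only $r_k$ to $\Phi(r_k)$.

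### 4.2. Error Bound for the Whole Spectrum

**Theorem 2 (Dimension-free spectrum bound).** *The estimator $\widehat\lambda$ defined by (6) satisfies*

$$\mathbb E\|\widehat\lambda-\lambda\|_1\le C\sqrt{\min_{\theta\ge0}\Big(\frac\theta{nL}+\sum_{j>\theta}\lambda_j\Big)}+\frac{Ce^L}{n^{1/3}}.$$

**Corollary 1 (Minimax rate for the spectrum).** *Fix $\delta\in(0,1/3)$. Suppose $d\ge n^{1/3+\delta}$ and $n\ge c_0d/\log d$. For $A=xx^T$, with the supremum taken over all distributions on the unit ball of $\mathbb R^d$,*

$$\inf_{\widehat\lambda}\sup\ \mathbb E\|\widehat\lambda-\lambda\|_1=\Theta_\delta\Big(\sqrt{\frac d{n\log n}}\Big).$$

With $L=\frac\delta4\log n$, Theorem 2 has the following consequences.

**1) Finite rank.** If the rank is at most $d$, the error tends to zero as soon as $n\log n/d\to\infty$.

**2) Approximately finite rank.** The same holds in infinite dimension if, in addition, $\sum_{j>d}\lambda_j\to0$. The estimator does not need to know $d$.

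### 4.3. Error Bounds for the Entropy and the Trace Norm

The von Neumann entropy is $H=-\sum_j\lambda_j\log\lambda_j$. For a normalized kernel, $e^H$ is the population Vendi score [13].

**Theorem 3 (Entropy bound).** *Suppose $\operatorname{tr}A=1$ almost surely and $\Sigma$ has rank at most $d$, where $d\ge2$. Let $L=\frac14\log d\le n$. The estimator (7) satisfies*

$$\|\widehat H-H\|_{L^2}\le C\Big(\frac d{n\log d}+\frac{\log d}{\sqrt n}\Big).$$

**Corollary 2 (Minimax rate for the entropy).** *For $n\ge c_0d/\log d$, the minimax root mean square error of $H$ over all distributions on the unit sphere of $\mathbb R^d$ is*
$$\Theta\Big(\frac d{n\log d}+\frac{\log d}{\sqrt n}\Big).$$

Thus unknown eigenvectors and non-orthogonal examples cost at most a constant factor over the discrete problem.

**Theorem 4 (Trace-norm bound).** *If $\Sigma$ has rank at most $d$, the estimator (8) satisfies*

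$$\|\widehat R-\operatorname{tr}\Sigma^{1/2}\|_{L^2}\le C\Big(\frac d{\sqrt{nL}}+e^L\sqrt{\frac dn}\,\log n\Big).$$

**Corollary 3 (Trace norm from $o(N^2)$ entries).** *Let $N\ge2$ and $\varepsilon\in(0,1)$. There is a nonadaptive randomized algorithm that reads $\mathcal O(N^2/(\varepsilon^2\log N))$ entries of any $M\in[-1,1]^{N\times N}$ and returns $\|M\|_*$ to within $\varepsilon N^{3/2}$ with probability at least $2/3$.*

### 4.4. Error Bound for Local Rademacher Complexity

**Theorem 5 (Estimating the local complexity).** *For $s\in(0,1]$, the estimator (10) satisfies*

$$\|\widehat\Phi(s)-\Phi(s)\|_{L^2}\le C\Big(\frac{\Phi(s)}{\sqrt{nsL}}+e^L\sqrt{Ls\,\Phi(s)}\Big).$$

**Corollary 4 (Estimating a tail sum).** *For each $\varepsilon\in(0,1)$ and all sufficiently large $\theta$, the sum $\sum_{j>\theta}\lambda_j$ can be estimated with expected error at most $2\varepsilon$ from $\mathcal O_\varepsilon(\theta/\log\theta)$ examples, in any dimension.*

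**Remark 2.** For rank-one examples and $n\le\theta$, the empirical tail sum is always zero. Corollary 4 recovers the best possible error of a $\theta$-dimensional projection from a sample that does not span $\theta$ dimensions.

## 5. Comparisons with Related Work

Table 1 lists the number of examples needed for a small constant error.

*Table 1: Sample complexity of spectrum estimation in dimension $d$. † marks a minimax optimal bound for the stated model.*

| Method | Condition on the data | Examples |
|---|---|---|
| Empirical eigenvalues | Bounded norm | $\Theta(d)$ |
| Discrete estimators [5, 8] † | Standard basis vectors | $\Theta(d/\log d)$ |
| Cycle moments [9] | Independent coordinates, bounded spectrum | $o(d)$ |
| Corollary 1 † | Bounded norm | $\Theta(d/\log d)$ |

### 5.1. Discrete Distributions

Corollaries 1 and 2 attain the discrete rates of [6–8] over a much larger model. The threshold $d\approx n^{1/3}$ in Corollary 1 is the same one found in [8].

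### 5.2. Covariances and Bounded Matrices

Unlike [9–11], we need no independence between coordinates, and eigenvalues may be far larger than their average. Under the assumptions of [9], that method can use fewer examples than ours. Proposition 1 shows that such further savings are impossible in general.

For bounded matrices, summing the per-eigenvalue errors of [15] gives $\varepsilon N^2$. For fixed $\varepsilon$, this eventually exceeds the largest possible trace norm $N^{3/2}$. Corollary 3 works at the scale $N^{3/2}$ while reading a vanishing fraction of the entries.

## 6. Algorithm

### 6.1. Computing the Moments

For kernel features, write $U_i=I+XZ_iX^T$, where the columns of $X$ are the features in one block. Recurrence (3) then becomes the following procedure.

> **Algorithm 1: Chebyshev moments from unlabeled examples**
>
> For $k=1,\dots,n$:
> 1. Split the sample into $\lfloor n/k\rfloor$ disjoint blocks of length $k$.
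> 2. For each block, with Gram matrix $\mathbf K$, set $Z_0=0$ and $Z_1=-\frac\eta2e_1e_1^T$.
> 3. For $i=2,\dots,k$, set $Z_i=2Z_{i-1}-Z_{i-2}-\eta\,e_ie_i^T(I+\mathbf KZ_{i-1})$.
> 4. Return $\widehat G_k$, the average of $-\operatorname{tr}(Z_k\mathbf K)$ over the blocks.

**Remark 3 (Computational costs).** A block costs $\mathcal O(k^3)$ arithmetic operations. All moments together cost $\mathcal O(n^4)$ operations and $\mathcal O(n^2)$ kernel evaluations.

### 6.2. Minimization Objective

Let $\widetilde\lambda$ be the spectrum of $\widehat\Sigma=\frac1n\sum_iA_i$. Set $m=\lceil n^{1/3}e^{2L}\rceil$ and $\beta=m^{-3/4}\eta^{-1/4}$. For $\mu\in\mathcal S$, define

$$\Psi(\mu)=\sum_{j\le m}|\mu_j-\widetilde\lambda_j|+\beta\Big(\sum_{k=1}^n\frac{(G_k(\mu)-\widehat G_k)^2}{k^2}\Big)^{1/2}+\sqrt{\Phi_\mu(r)}.\tag{6}$$

The first term fits the head, the second fits the tail, and the third is the local complexity regularizer. We take $\widehat\lambda$ to be the first element of a fixed countable $\ell_1$-dense subset of $\mathcal S$ with $\Psi(\widehat\lambda)\le\inf\Psi+1/n$. It exists because $\Psi$ is continuous.

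### 6.3. Linear Estimators

The entropy and trace-norm estimators are

$$\widehat H=\log\eta-\frac32+\frac4\eta\sum_{k=2}^n\frac{\widehat G_k}{k^3-k},\tag{7}$$

$$\widehat R=\frac8{\pi\sqrt\eta}\sum_{k=1}^n\frac{\widehat G_k}{4k^2-1}.\tag{8}$$

For other functions, fix an even smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\Lambda(z)=(2-2\cos z)/\eta$, so that $\Lambda(\omega(t))=t$. For $f:[0,\infty)\to\mathbb R$, define

$$c_k(f)=-\frac{\chi(k/n)}\pi\int_{-\pi}^\pi f(\Lambda(z))\cos(kz)\,dz.\tag{9}$$

With $f_s(t)=\min(t,s)$, the estimator of the local complexity is

$$\widehat\Phi(s)=\sum_{k=1}^nc_k(f_s)\,\widehat G_k.\tag{10}$$

## 7. Conclusion

The logarithmic saving known for discrete distributions holds for the covariance spectrum of every bounded distribution. It follows from a single variance bound expressed through the tail sum of eigenvalues.

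Several limitations remain. 1) Corollary 3 shows that $o(N^2)$ entries suffice, but it does not determine the optimal number of queries. 2) The linear estimators are explicit, whereas we give no running time for minimizing (6). 3) We have not optimized the dependence on $\varepsilon$ in Corollary 4. 4) The results are theoretical, and no experiments are reported.

## Appendix A. Proof

### A.1. Proof of Theorem 1

Fix $k$ and one block. Put $\Gamma=I-\eta\Sigma/2$ and $\Xi_i=A_i-\Sigma$. Let $T_i$ and $S_i$ be the Chebyshev polynomials of the first and second kind, evaluated at $\Gamma$. On an eigenvector of $\Sigma$ with eigenvalue $t$, writing $\omega=\omega(t)$, they act as

$$\cos(i\omega)\qquad\text{and}\qquad\frac{\sin((i+1)\omega)}{\sin\omega}=\sum_{l=0}^i\cos((i-2l)\omega).$$

All second moments below are finite, because $\|U_i\|\le\prod_{l\le i}(3+\operatorname{tr}A_l)$ and the factors are independent.

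**First step: a martingale expansion.** Let $b_1=\frac12$ and $b_l=1$ for $l\ge2$. The differences $D_i=U_i-T_i$ satisfy $D_0=0$, $D_1=-\eta b_1\Xi_1U_0$, and
$$D_i=2\Gamma D_{i-1}-D_{i-2}-\eta\,\Xi_iU_{i-1}\qquad(i\ge2).$$
Since $S_0=I$, $S_1=2\Gamma$ and $S_i=2\Gamma S_{i-1}-S_{i-2}$, induction gives

$$U_i=T_i-\eta\sum_{l=1}^ib_lS_{i-l}\,\Xi_l\,U_{l-1}.\tag{A.1}$$

The operator $\Xi_l$ is centered and independent of $A_1,\dots,A_{l-1}$, so the summands are martingale differences. In particular, $\mathbb E\operatorname{tr}(I-U_k)=\operatorname{tr}(I-T_k)=G_k$.

**Second step: localization.** Define $Q=\min(2,\Sigma/r_k)$ by the functional calculus, so that $\operatorname{tr}Q\le2\Phi(r_k)/r_k$. For $i<k$, the operator $\eta S_i\Sigma S_i$ has eigenvalues

$$\eta t\,\frac{\sin^2((i+1)\omega)}{\sin^2\omega}=\frac{2\sin^2((i+1)\omega)}{1+\cos\omega}.$$

The left side is at most $\eta tk^2=t/r_k$. The right side is at most $2$, because $\cos\omega\ge\frac12$. Hence

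$$\eta S_i\Sigma S_i\preceq Q\qquad(0\le i<k).\tag{A.2}$$

We claim that $V_i=\mathbb E[U_iQU_i^T]$ satisfies

$$V_i\preceq(1+2\eta)^iQ\qquad(0\le i\le k).\tag{A.3}$$

This is clear for $i=0$. By (A.1) and the orthogonality of martingale differences,

$$V_i=T_iQT_i+\eta^2\sum_{l=1}^ib_l^2\,S_{i-l}\,\mathbb E[\Xi_lV_{l-1}\Xi_l]\,S_{i-l}.$$

We have $T_iQT_i\preceq Q$, because the operators commute and $\|T_i\|\le1$. The induction hypothesis, $\|Q\|\le2$ and (2) give

$$\mathbb E[\Xi_lV_{l-1}\Xi_l]\preceq\|V_{l-1}\|\,\mathbb E\,\Xi_l^2\preceq2(1+2\eta)^{l-1}\Sigma.$$

Applying (A.2),
$$V_i\preceq\Big(1+2\eta\sum_{l=1}^i(1+2\eta)^{l-1}\Big)Q=(1+2\eta)^iQ,$$
which proves (A.3).

**Third step: the variance of the trace.** Put $B_l=U_{l-1}S_{k-l}$. By (A.1),

$$\operatorname{Var}\operatorname{tr}(I-U_k)=\eta^2\sum_{l=1}^kb_l^2\,\mathbb E\big(\operatorname{tr}\Xi_lB_l\big)^2.\tag{A.4}$$

For a fixed bounded operator $B$, Cauchy–Schwarz in the Hilbert–Schmidt inner product gives
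$$(\operatorname{tr}AB)^2=\langle A^{1/2},BA^{1/2}\rangle^2\le\operatorname{tr}(A)\operatorname{tr}(BAB^T).$$
By Assumption 1, $\operatorname{Var}(\operatorname{tr}AB)\le\operatorname{tr}(B\Sigma B^T)$. Apply this conditionally on $B_l$, and then use (A.2) and (A.3):

$$\operatorname{Var}\operatorname{tr}(I-U_k)\le\eta\sum_{l=1}^k\operatorname{tr}V_{l-1}\le k\eta\,e^{2k\eta}\,\frac{2\Phi(r_k)}{r_k}.$$

There are $\lfloor n/k\rfloor\ge n/(2k)$ independent blocks, and $k^2\eta=1/r_k$. Therefore $\operatorname{Var}\widehat G_k\le4e^{2k\eta}\Phi(r_k)/(nr_k^2)$, which is (4).

**Fourth step: low orders with unit trace.** Assume $\operatorname{tr}A=1$ and $k^2\eta\le1$. Summing (3) twice gives

$$U_i=I-\eta\sum_{l=1}^ib_l(i-l+1)A_lU_{l-1},\qquad\text{where}\quad\sum_{l=1}^ib_l(i-l+1)=\frac{i^2}2.$$

By induction, $\|U_i\|\le2$ and $\|U_i-I\|\le k^2\eta$ for $i\le k$. For $i<k$, the cosine sum for $S_i$ gives $\|S_i\|\le k$ and $\|S_i-(i+1)I\|\le k^3\eta/2$. Thus
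$$\|B_l-(k-l+1)I\|\le\tfrac32k^3\eta.$$

Since $\operatorname{tr}\Xi_l=0$, subtracting a multiple of $I$ from $B_l$ does not change (A.4). Also $|\operatorname{tr}AB|\le\|B\|$. So (A.4) is at most $\frac94k^7\eta^4$. Averaging over blocks gives $\operatorname{Var}(r_k\widehat G_k)\le\frac92k^4\eta^2/n$, which implies (5). ∎

### A.2. An Approximation Lemma

**Lemma 1.** *Let $s\in(0,1]$, and let $f:[0,\infty)\to\mathbb R$ be 1-Lipschitz, with $f(0)=0$ and $f$ constant on $[s,\infty)$. Put $c_k=c_k(f)$ and $p(t)=\sum_{k=1}^nc_k(1-\cos k\omega(t))$. For $t\in[0,1]$, the following hold.*

*(a) $|f(t)-p(t)|\le C\min(t,\sqrt{tr})$, and $\sum_kk^2c_k^2\le Cs^{3/2}\eta^{-1/2}$.*

*(b) If $f=f_s$, then also $|f(t)-p(t)|\le C\sqrt{r/s}\,\min(t,s)$ and $|c_k|\le C\sqrt{\eta s}\,\min(s,r_k)$.*

**Proof.** Let $\rho$ be the even Schwartz function with $\chi(\xi)=\int\rho(v)\cos(\xi v)\,dv$. For an even, Lipschitz, $2\pi$-periodic function $h$, set
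$$(Jh)(z)=\int h(z-v/n)\rho(v)\,dv.$$
The operator $J$ multiplies $\cos kz$ by $\chi(k/n)$. In particular it fixes constants, and $J\Lambda=\Lambda$ because $n\ge2$. With $g=f\circ\Lambda$ and $\omega=\omega(t)$, definition (9) gives

$$f(t)=g(\omega),\qquad p(t)=Jg(\omega)-Jg(0).$$

We use two facts. First, $\sqrt{\Lambda(z)}=2|\sin(z/2)|/\sqrt\eta$, so

$$\Big|\sqrt{\Lambda(z-v/n)}-\sqrt{\Lambda(z)}\Big|\le|v|\sqrt r,\qquad\omega(t)\le\tfrac\pi2\sqrt{\eta t}.\tag{A.5}$$

Second, $Jh$ is even and $(Jh)''(z)=n^2\int h(z-v/n)\rho''(v)\,dv$. Since $n^2\om\!\!\phantom{}$$\omega^2\le Ct/r$, Taylor's theorem gives

$$|Jh(\omega)-Jh(0)|\le\frac{Ct}r\,\sup_{0\le z\le\omega}\int|h(z-v/n)|\,|\rho''(v)|\,dv.\tag{A.6}$$

*Part (a).* By (A.5), $|g(\omega-v/n)-g(\omega)|\le2|v|\sqrt{tr}+v^2r$. Hence $|Jg(\omega)-g(\omega)|\le C(\sqrt{tr}+r)$ and $|Jg(0)|\le Cr$. This proves the error bound for $t\ge r$.

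For $t<r$ and $0\le z\le\omega$, (A.5) gives $|g(z-v/n)|\le r(1+|v|)^2$. Then $|p(t)|\le Ct$ by (A.6), while $|f(t)|\le t$.

On $[-\pi,\pi]$, the derivative $g'$ vanishes for $|z|>\omega(s)$, and $|g'(z)|\le2|z|/\eta$ almost everywhere. Parseval's identity and (A.5) give

$$\sum_kk^2c_k^2\le\frac1\pi\int_{-\pi}^\pi g'^2\le\frac{C\omega(s)^3}{\eta^2}\le Cs^{3/2}\eta^{-1/2}.$$

*Part (b).* Here $g=\min(\sqrt\Lambda,\sqrt s)^2$. By (A.5), $|g(z-v/n)-g(z)|\le2|v|\sqrt{sr}$ for all $z$. So $|f(t)-p(t)|\le C\sqrt{sr}$, which suffices for $t\ge s/4$.

For $t<s/4$, put $q=\Lambda-g=(\Lambda-s)_+$. Since $J\Lambda=\Lambda$, we have $f(t)-p(t)=Jq(\omega)-Jq(0)$. For $0\le z\le\omega$, (A.5) shows that $q(z-v/n)=0$ unless $|v|\sqrt r>\sqrt s/2$. In that case
$$q(z-v/n)\le4v^2r\le8|v|^3\,r\sqrt{r/s}.$$
Now (A.6) gives $|f(t)-p(t)|\le Ct\sqrt{r/s}$.

Subtracting the constant $s$ from $g$ in (9) gives $|c_k|\le2s\,\omega(s)/\pi\le s\sqrt{\eta s}$. The total variation of $g'$ over a period is $8\sin(\omega(s))/\eta\le8\sqrt{s/\eta}$. Two integrations by parts therefore give $|c_k|\le Ck^{-2}\sqrt{s/\eta}=Cr_k\sqrt{\eta s}$. ∎

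### A.3. Proof of Theorem 2

**First step: stability.** We show that every $\mu\in\mathcal S$ satisfies

$$\|\mu-\lambda\|_1\le C\big(\Psi(\mu)+\Psi(\lambda)\big).\tag{A.7}$$

Let $\nu_\mu(t)=\#\{j:\mu_j>t\}$. Both sequences are sorted, so
$$\|\mu-\lambda\|_1=\int_0^\infty|\nu_\mu(t)-\nu_\lambda(t)|\,dt.$$
Split this integral at $s=1/m$.

For $t\ge s$, both counts are at most $m$. This part of the integral is therefore at most $\sum_{j\le m}|\mu_j-\lambda_j|\le\Psi(\mu)+\Psi(\lambda)$.

The remaining part equals $\sum_j\big(f(\mu_j)-f(\lambda_j)\big)$, where
$$f(t)=\int_0^{\min(t,s)}\operatorname{sign}\big(\nu_\mu(v)-\nu_\lambda(v)\big)\,dv.$$
Apply Lemma 1(a) to $f$. By Cauchy–Schwarz,

$$\sum_j|f(\mu_j)-p(\mu_j)|\le C\sum_j\sqrt{\mu_j}\sqrt{\min(\mu_j,r)}\le C\sqrt{\Phi_\mu(r)},$$

and the same holds for $\lambda$. By Cauchy–Schwarz and the coefficient bound,

$$\sum_j\big(p(\mu_j)-p(\lambda_j)\big)=\sum_{k=1}^nc_k\big(G_k(\mu)-G_k\big)\le C\beta\Big(\sum_{k=1}^n\frac{(G_k(\mu)-G_k)^2}{k^2}\Big)^{1/2}.$$

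The triangle inequality through $\widehat G_k$ proves (A.7).

**Second step: the objective at the truth.** The Hoffman–Wielandt inequality states that $\sum_j(\widetilde\lambda_j-\lambda_j)^2\le\|\widehat\Sigma-\Sigma\|_{\mathrm{HS}}^2$. By (2), the right side has mean at most $1/n$. Hence

$$\mathbb E\sum_{j\le m}|\lambda_j-\widetilde\lambda_j|\le\sqrt{m/n}\le\sqrt2\,e^Ln^{-1/3}.$$

Next use (4), the inequality $\Phi(r_k)/r_k\le\Phi(r)/r$, and the identity $\eta/r=L^2$:

$$\sum_{k=1}^n\frac{\operatorname{Var}\widehat G_k}{k^2}\le\frac{4e^{2L}\eta}n\sum_{k=1}^n\frac{\Phi(r_k)}{r_k}\le4e^{2L}L^2\,\Phi(r).$$

Since $\beta\le L^{-1/4}e^{-3L/2}$, the second term of $\Psi(\lambda)$ has mean at most
$$2L^{3/4}e^{-L/2}\sqrt{\Phi(r)}\le2\sqrt{\Phi(r)}.$$

Thus $\mathbb E\Psi(\lambda)\le3\sqrt{\Phi(r)}+\sqrt2\,e^Ln^{-1/3}$. Combining this with (A.7), (1) and $\Psi(\widehat\lambda)\le\Psi(\lambda)+1/n$ proves the theorem. ∎

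### A.4. Proof of Theorem 3

For $y=2-2\cos\omega$ with $0<\omega\le\pi$, we have the Fourier series $\log y=-2\sum_{k\ge1}\cos(k\omega)/k$. Multiply by $-y$ and collect terms. Using $\sum_{k\ge2}(k^3-k)^{-1}=\frac14$, we obtain

$$-y\log y=-\frac32y+4\sum_{k\ge2}\frac{1-\cos k\omega}{k^3-k}.$$

Substitute $y=\eta\lambda_j$, divide by $\eta$ and sum over $j$. Since $\operatorname{tr}\Sigma=1$,

$$H=\log\eta-\frac32+\frac4\eta\sum_{k\ge2}\frac{G_k}{k^3-k}.$$

**First step: the bias.** We have $0\le G_k\le2d$ and $\sum_{k>n}(k^3-k)^{-1}=1/(2n(n+1))$. Hence
$$|\mathbb E\widehat H-H|\le4dr=\frac{16d}{n\log d}.$$

**Second step: the standard deviation.** Write $\sigma_k=\operatorname{sd}(r_k\widehat G_k)$. The triangle inequality in $L^2$ gives
$$\operatorname{sd}(\widehat H)\le\frac{16}3\sum_{k=2}^n\frac{\sigma_k}k.$$
Put $k_0=\eta^{-1/2}\ge1$ and $k_1=\sqrt d\,k_0$, so that $\sqrt{\Phi(r_k)}\le\min(1,k_1/k)$. We split the sum into three ranges.

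For $k\le k_0$, bound (5) shows that the sum of $\sigma_k/k$ is at most
$$\frac{3\eta}{\sqrt n}\sum_{k\le k_0}k\le\frac3{\sqrt n}.$$

For $k_0<k\le1/\eta$, we have $e^{k\eta}\le e$. By (4), the sum is at most
$$\frac{2e}{\sqrt n}\sum_{k>k_0}\frac1k\min\Big(1,\frac{k_1}k\Big)\le\frac{C\log d}{\sqrt n}.$$

For $1/\eta<k\le n$, we have $e^{k\eta}\le e^L=d^{1/4}$. By (4), the sum is at most
$$\frac{2e^Lk_1}{\sqrt n}\sum_{k>1/\eta}\frac1{k^2}\le\frac{4e^L\sqrt{dL}}n\le\frac{Cd}{n\log d}.$$

Adding the bias and these three contributions proves the theorem. ∎

### A.5. Proof of Theorem 4

We have $\sqrt t=2\sin(\omega(t)/2)/\sqrt\eta$ and the Fourier series
$$|\sin(z/2)|=\frac4\pi\sum_{k\ge1}\frac{1-\cos kz}{4k^2-1}.$$
Therefore
$$\operatorname{tr}\Sigma^{1/2}=\frac8{\pi\sqrt\eta}\sum_{k\ge1}\frac{G_k}{4k^2-1}.$$

Since $G_k\le2d$, truncation at $k=n$ creates a bias of at most $Cd/(n\sqrt\eta)=Cd/\sqrt{nL}$.

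By (4) and $\Phi(r_k)\le dr_k$, we have $\operatorname{sd}(\widehat G_k)\le2e^Lk\sqrt{\eta d/n}$. Consequently
$$\operatorname{sd}(\widehat R)\le Ce^L\sqrt{\frac dn}\sum_{k=1}^n\frac1k\le Ce^L\sqrt{\frac dn}\,\log n.\qquad∎$$

### A.6. Proof of Theorem 5

Summing the error bound of Lemma 1(b) over the eigenvalues gives
$$|\mathbb E\widehat\Phi(s)-\Phi(s)|\le C\sqrt{r/s}\,\Phi(s)=\frac{C\,\Phi(s)}{\sqrt{nsL}}.$$

The monotonicity properties of $\Phi$ give $\Phi(r_k)\le\Phi(s)\max(1,r_k/s)$. By Lemma 1(b) and (4),

$$|c_k|\operatorname{sd}(\widehat G_k)\le Ce^L\sqrt{\eta s}\,\min\Big(1,\frac s{r_k}\Big)\sqrt{\frac{\Phi(r_k)}n}\le Ce^L\sqrt{\frac{\eta s\,\Phi(s)}n}.$$

Summing these $n$ terms yields $\operatorname{sd}(\widehat\Phi(s))\le Ce^L\sqrt{Ls\,\Phi(s)}$. ∎

### A.7. Proof of the Corollaries

**Corollaries 1 and 2.** Let $x=e_a$, where $a$ is drawn from a distribution on $d$ symbols. Then $\Sigma$ is diagonal, its eigenvalues are the symbol probabilities, and observing $x$ is the same as observing $a$. Both lower bounds follow from Proposition 1.

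For the upper bound in Corollary 1, apply Theorem 2 with $\theta=d$ and $L=\frac\delta4\log n$. The second term is $Cn^{-1/3+\delta/4}$, which is $\mathcal O_\delta\big(\sqrt{d/(n\log n)}\big)$ because $d\ge n^{1/3+\delta}$.

The upper bound in Corollary 2 is Theorem 3. If $n<\frac14\log d$, the estimator $0$ already has error at most $\log d\le Cd/(n\log d)$.

**Corollary 3.** Let $x$ be a uniformly random column of $M$, divided by $\sqrt N$. Then $\|x\|\le1$ and $\Sigma=MM^T/N^2$, so $\|M\|_*=N\operatorname{tr}\Sigma^{1/2}$.

Take $L=\frac14\log N$ and $n=\lceil C_1N/(\varepsilon^2\log N)\rceil$, with $C_1$ a large absolute constant. Then $n\ge\max(2,L)$. If $n\ge N$, read the whole matrix. Otherwise read $n$ independently chosen columns. Theorem 4 gives

$$\big\|N\widehat R-\|M\|_*\big\|_{L^2}\le CN\Big(\frac N{\sqrt{n\log N}}+\frac{N^{3/4}\log N}{\sqrt n}\Big)\le\frac{CN^2}{\sqrt{n\log N}}\le\frac{\varepsilon N^{3/2}}2.$$

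By Markov's inequality for the squared error, the failure probability is at most $1/4$. In both cases at most $nN$ entries are read.

**Corollary 4.** By (1), $\Phi(s)-\theta s\le\sum_{j>\theta}\lambda_j$ for all $s\ge0$. Equality holds at $s=\lambda_\theta\le1/\theta$.

Consider the grid $s_i=i\varepsilon/\theta$ for $1\le i\le\lceil1/\varepsilon\rceil$, which lies in $[\varepsilon/\theta,2/\theta]$. Since $\Phi$ is nondecreasing, rounding $\lambda_\theta$ up to the grid lowers $\Phi(s)-\theta s$ by at most $\varepsilon$.

Output $\max_i\big(\widehat\Phi(s_i)-\theta s_i\big)$, with $L=\frac18\log\theta$. By Theorem 5 and $\Phi\le1$,

$$\mathbb E\max_i|\widehat\Phi(s_i)-\Phi(s_i)|\le\frac C\varepsilon\Big(\sqrt{\frac\theta{\varepsilon n\log\theta}}+\theta^{-3/8}\sqrt{\log\theta}\Big).$$

This is at most $\varepsilon$ when $n\ge C_1\theta/(\varepsilon^5\log\theta)$ and $\theta$ is large enough in terms of $\varepsilon$. ∎
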